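\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\eps}{\epsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{On the Cost of Nonidentifiability in Latent Class Models\\ for Multiple-Systems Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
With $K$ sources, a family of latent class models identifies the population size only if it has at most $K/2$ classes, and the families used in practice often have more. We determine how much accuracy this costs when sampling probabilities are bounded below by $\eps$. For fixed $\eps$, large populations and $J>K/2$ classes, the minimax relative error is $\{(1-\sqrt\eps)/(1+\sqrt\eps)\}^{K+o(K)}$ if and only if $J$ is subexponential in $K$. This is the rate available when all sources are identical. We also find the rate for finite populations and sparse sources, where it can tend to zero even though almost nobody is observed. The rates are attained by an explicit randomized estimator that fits no model, and they extend to latent trait models with unknown monotone response functions.
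\end{abstract}

\section{Introduction}
Multiple-systems estimation infers the size of a population from the overlap of $K$ incomplete sources. Its main obstacle is that individuals differ in how likely they are to be recorded. In the $M_h$ model each individual has one latent sampling probability, shared by all sources, while in the $M_{th}$ model each individual has one per source \citep{Otis_1978}. Sources on human populations tend to reach different kinds of people, which calls for the second model. A popular version is the latent class model of \cite{MV2016}.

It has long been known that heterogeneity can leave the population size unidentified \citep{Link2003,Holzmann2006}. \cite{AG2020} proved that the family of $M_{th}$ models with $J$ latent classes is identifiable exactly when $2J\leq K$, and pointed out that published analyses had exceeded this bound. How much that matters has since been disputed \citep{AG2024,MV2024}. The theorem cannot settle the dispute, because it does not say whether indistinguishable populations differ in size by a hundredth of a percent or by a factor of ten.

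Quantitative results exist for related problems. \cite{Johndrow2019} show that individuals with sampling probabilities near zero can make the risk unbounded, and propose counting only those above a threshold. Under such a threshold, estimating the support size of a distribution is a Poisson version of the $M_h$ problem. Following \cite{Valiant2011}, its minimax rate was found by \cite{Wu2019} using Chebyshev polynomials. Their estimator uses only the number of times each individual was seen, and we will show that no estimator of that kind is optimal for latent class models. \cite{Raghunathan2017} allow different sources, but predict the yield of further sampling rather than the population size. We know of no minimax theory for the population size in latent class $M_{th}$ models.

This paper supplies one, assuming that sampling probabilities are at least $\eps$. For small $\eps$ and large populations, the best relative error is about $e^{-2K\eps}$ in the unrestricted $M_{th}$ model and about $e^{-2K\sqrt\eps}$ in the $M_h$ model. Our first contribution is to show that nonidentifiable latent class families have the second rate, including its constant, up to a number of classes that is exponential in $K\sqrt\eps/\log(1/\eps)$. Our second is to show that they fall back to the first rate once the number of classes is exponential in $K\sqrt\eps$. Our third is the corresponding pair of results for finite populations. For fixed $\eps$ we obtain a necessary and sufficient condition on $J$. When $\eps\to0$ we locate the critical value of $\log J$ only to within a logarithmic factor.

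\section{Preliminaries}
\subsection{Model Description}
We follow the notation of \cite{AG2020}. There are $N$ individuals and $K\geq2$ sources. Individual $i$ has an inclusion pattern $\bx_i\in H=\{0,1\}^K$, and the data are the counts $n_{\bh}$ of the patterns $\bh\in H^*=H\setminus\{0\}^K$. Under an $M_{th}$ model with mixing distribution $Q$, the patterns are independent and take the value $\bh$ with probability
\[
\pi_{Q,\bh}=E_Q\{\phi_{\bh}(\bl)\},\qquad \phi_{\bh}(\bl)=\prod_{k=1}^K\lambda_k^{h_k}(1-\lambda_k)^{1-h_k}.
\]
Unless stated otherwise, $Q$ is supported on $[\eps,1]^K$ for a known $\eps\in(0,1/6]$, which may depend on $K$. We write
\[
\mu=K\eps,\qquad a=\frac{1+\eps}{1-\eps},\qquad g=g(\eps)=\log\frac{1+\sqrt\eps}{1-\sqrt\eps}.
\]
Thus $\mu$ is the smallest expected number of sources that record an individual. We will use the elementary relations $a=\cosh g\leq e^{3\eps}$ and $2\sqrt\eps\leq g\leq2.2\sqrt\eps<1$.

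\subsection{Measuring Nonidentifiability}
Two mixing distributions give an observed individual's pattern the same law when
\begin{equation}
\label{eq:equiv}
\pi_{Q,\bh}=A\pi_{R,\bh}\quad(\bh\in H^*)
\end{equation}
for some $A>0$. A population of size $N$ under $Q$ then has the same expected counts as one of size $AN$ under $R$. Any single guess has relative error at least $|1-A|/(1+A)$ for one of the two.

\begin{definition}
The gap $\Delta(\QQ)$ of a family $\QQ$ is the supremum of $|1-A|/(1+A)$ over all $Q,R\in\QQ$ and $A>0$ satisfying \eqref{eq:equiv}. For $N_0\geq2$, the margin $r(\QQ,N_0)$ is the infimum of the numbers $r$ for which some estimator $\hat N$, possibly randomized, satisfies
\[
\Pr(|\hat N/N-1|>r)\leq0.05\quad\text{for all $Q\in\QQ$ and all $N\geq N_0$.}
\]
\end{definition}

A family is identifiable in the sense of \cite{AG2020} exactly when its gap is zero. The margin is the minimax relative error at 95\% confidence, and accounts for sampling variability as well. It is nonincreasing in $N_0$, and the estimator $\hat N=0$ shows that it is at most $1$.

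\subsection{Motivating Examples: Latent Class and Latent Trait Models}
\label{sec:examples}
Let $\QQ_J$ be the family of distributions on $[\eps,1]^K$ with at most $J$ support points. We do not require the classes to be separated, or their weights to be bounded below. Our upper bounds hold for the larger family $\BB_J$ of distributions on $[\eps,1]^K$ whose support can be covered by $J$ axis-parallel cubes of side $K^{-2}$.

The larger family accommodates continuous heterogeneity. Let $\TT_q$ consist of the distributions on $[\eps,1]^K$ that arise from $\lambda_k=F_k(\beta_k^\top\xi)$, where the random trait $\xi\in\R^q$, the loadings $\beta_k$ and the monotone functions $F_k$ are arbitrary. Subject to the lower bound $\eps$, this includes the Rasch models of \cite{Agresti1994} and \cite{Fienberg1999}, and every $M_h$ model. Each of the $K^3$ conditions $\lambda_k\geq i/K^2$, for $1\leq k\leq K$ and $1\leq i\leq K^2$, is decided by the sign of an affine function of $\xi$. An arrangement of $m$ hyperplanes in $\R^q$ has at most $\sum_{i\leq q}2^i\binom mi\leq(2m+1)^q$ faces of all dimensions. Hence $\TT_q\subset\BB_J$ with $J=K^{5q}$.

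\section{Bounding the Error via Multi-Affine Polynomials}
Call a polynomial $P(\bl)$ multi-affine if it has degree at most one in each variable. Such a polynomial equals $\sum_{\bh}P(\bh)\phi_{\bh}(\bl)$, so \eqref{eq:equiv} implies
\begin{equation}
\label{eq:poly}
E_Q(P)-AE_R(P)=(1-A)P(0).
\end{equation}
This is the mixed moment criterion of \citet[Theorem 1]{AG2020} in another form. When $2J\leq K$ we can assign a different source to each class of $Q$ and $R$, and choose $\theta_1,\ldots,\theta_K$ so that $P=\prod_k(1-\lambda_k/\theta_k)$ vanishes at every class. Then $A=1$, and so $\Delta(\QQ_J)=0$. With more classes we cannot make this product vanish at all of them, but we can make it small at all of them by drawing the $\theta_k$ at random.

\subsection{An Estimator}
Fix $p\in(0,1)$. Draw $\theta_1,\ldots,\theta_K$, independently of each other and of the data, from the density proportional to
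\begin{equation}
\label{eq:density}
t^p\{(t-\eps)(1-t)\}^{-(1+p)/2}\quad(\eps<t<1),
\end{equation}
and set
\begin{equation}
\label{eq:estimator}
\hat N=\sum_{\bh\in H^*}n_{\bh}\Big\{1-\prod_{k=1}^K\Big(1-\frac{h_k}{\theta_k}\Big)\Big\}.
\end{equation}
The density is chosen so that each factor shrinks the bias by the same amount, whatever the true sampling probability is.

\begin{lemma}
\label{lem:equal}
Let $\theta$ have density \eqref{eq:density}. There is a number $\gamma\leq\exp[-pg\{1-p\log(1/\eps)\}]$ such that:
\begin{itemize}
\item[(a)] $E|1-\lambda/\theta|^p$ equals $\gamma$ for $\lambda\in[\eps,1]$, and is at most $1$ for $\lambda\in[0,\eps]$;
\item[(b)] $E\sup_{\lambda\in I}|1-\lambda/\theta|^p\leq(1+7/K)\gamma$ for each interval $I\subset[\eps,1]$ of length at most $K^{-2}$;
\item[(c)] $E(\theta^{-p})\leq(2e)^p$.
\end{itemize}
\end{lemma}

The proof is in Appendix 1. The constancy in (a) is a classical fact of potential theory \citep{Polya1931}. Its limit as $p\to0$, the arcsine law, has been used to choose random step sizes in gradient descent \citep{Kalousek2017}. In particular, \cite{Altschuler2024} use the same equalizing property to retain the Chebyshev rate when the curvature changes from step to step. Taking $p>0$ lets us control exponentially many products at once. Nonrandom product weights like those in \eqref{eq:estimator} appear in \cite{Good1956} and \cite{Raghunathan2017}.

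\begin{theorem}
\label{thm:moment}
Let $Q=\sum_j\nu_j\delta_{\bl_j}$ be any discrete distribution on $(0,1]^K$, and let $K_j$ be the number of sources $k$ with $\lambda_{jk}\geq\eps$. Then, for every $N$,
\[
E|\hat N/N-1|^p\leq\sum_j\nu_j^p\gamma^{K_j}+\{(2e)^KN^{-1/2}\}^p.
\]
For $Q\in\BB_J$ the same bound holds with the first term replaced by $e^7J\gamma^K$.
\end{theorem}
\begin{proof}
Let $P(\bl)=\prod_k(1-\lambda_k/\theta_k)$. Unobserved individuals have $1-P(\bx_i)=0$, so $1-\hat N/N=N^{-1}\sum_{i=1}^NP(\bx_i)$. Given the $\theta_k$, the summands are independent, have mean $E_Q(P)$, and are at most $\prod_k\theta_k^{-1}$ in absolute value. The inequality $|u+v|^p\leq|u|^p+|v|^p$ and Jensen's inequality give
\[
E(|\hat N/N-1|^p\mid\theta_1,\ldots,\theta_K)\leq|E_Q(P)|^p+N^{-p/2}\prod_k\theta_k^{-p}.
\]
Lemma \ref{lem:equal}(c) bounds the expectation of the last term. For discrete $Q$ we have $|E_Q(P)|^p\leq\sum_j\nu_j^p|P(\bl_j)|^p$, and $E|P(\bl_j)|^p\leq\gamma^{K_j}$ by Lemma \ref{lem:equal}(a) and independence. For $Q\in\BB_J$, intersect the $J$ cubes with $[\eps,1]^K$ and bound $|E_Q(P)|^p$ by the sum of the suprema of $|P|^p$ over these boxes. By Lemma \ref{lem:equal}(b), each supremum has expectation at most $(1+7/K)^K\gamma^K\leq e^7\gamma^K$.
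\end{proof}

\subsection{Extrapolation Rules}
Lower bounds come from formulas that recover $P(0)$ from values of $P$ on $[\eps,1]^K$. A \emph{rule} is a finite list of nodes $\bl_i\in[\eps,1]^K$, not necessarily distinct, with real coefficients $w_i$ that sum to $1$. Its \emph{weight} is $M=\sum_i|w_i|$. Its \emph{error} $\eta$ is the supremum of $|\sum_iw_iP(\bl_i)-P(0)|$ over multi-affine $P$ with $|P|\leq1$ on $[0,1]^K$, and it is \emph{exact} if $\eta=0$. When $M>1$, the positive and the negative coefficients define, after normalization, two mixing distributions $Q$ and $R$, which we call its \emph{parts}. The weight can be raised to any larger value, without changing the error, by listing a node twice more with opposite coefficients.

\begin{lemma}
\label{lem:twopoint}
For every family $\QQ$ and every $N_0$, $\Delta(\QQ)\leq r(\QQ,N_0)$. Suppose further that a rule of weight $M>1$ has both parts in $\QQ$. If it is exact, then $\Delta(\QQ)\geq1/M$. If $\eta\leq(M-1)/(40N_0^2)$, then $r(\QQ,N_0)\geq1/M-1/N_0$.
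\end{lemma}
\begin{proof}
We first show that, for $Q,R\in\QQ$ and $0<A<1$,
\begin{equation}
\label{eq:claim}
\sum_{\bh\in H^*}|\pi_{Q,\bh}-A\pi_{R,\bh}|\leq\frac{A}{20N_0^2}\quad\text{implies}\quad r(\QQ,N_0)\geq\frac{1-A}{1+A}-\frac1{N_0}.
\end{equation}
Put $\Lambda=10N_0^2$ and $\delta=1/N_0$. Compare the hypothesis that the mixing distribution is $Q$ and $N\sim\textsc{Poisson}(\Lambda/A)$ with the hypothesis that it is $R$ and $N\sim\textsc{Poisson}(\Lambda)$. Under each, the observed counts are independent Poisson variables. The total variation distance between their laws is at most the sum of the absolute differences of the means, which is at most $1/2$.

By Chebyshev's inequality, under each hypothesis $N$ is within a factor $1\pm\delta$ of its mean, and hence at least $N_0$, with probability at least $0.9$. Suppose $\hat N$ achieves a margin $r<1$. The event $\hat N\geq(1-r)(1-\delta)\Lambda/A$ then has probability above $0.85$ under the first hypothesis, and the event $\hat N\leq(1+r)(1+\delta)\Lambda$ has probability above $0.85$ under the second. These events cannot be disjoint, so $(1-r)(1-\delta)\leq A(1+r)(1+\delta)$. Therefore $(1-A)/(1+A)\leq(r+\delta)/(1+r\delta)\leq r+\delta$, which proves \eqref{eq:claim}.

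If \eqref{eq:equiv} holds with $A\neq1$, we may exchange $Q$ and $R$ to make $A<1$. Letting $N_0\to\infty$ in \eqref{eq:claim} and using the monotonicity of the margin gives the first assertion. For the parts of a rule, put $A=(M-1)/(M+1)$, so that $(1-A)/(1+A)=1/M$. Testing the rule on the polynomials $\sum_{\bh\in H^*}\pm\phi_{\bh}$ shows that the sum in \eqref{eq:claim} is at most $2\eta/(M+1)$. The other two assertions follow.
\end{proof}

We use three rules, constructed in Appendix 2. The second is the Chebyshev moment matching construction familiar from support size estimation \citep{Wu2019}. The third can nearly match the weight of the first with far fewer nodes.

\begin{lemma}
\label{lem:rules}
Let $d\geq1$ and $1\leq s\leq K$ be integers, let $\eps<b\leq1$, and put $T=\cosh\{d\,g(\eps/b)\}$. Put $\eta_0=0$ if $d\geq K$, and $\eta_0=(2Kb)^{d+1}/(d+1)!$ otherwise. There exist:
\begin{itemize}
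\item[(a)] an exact rule of weight $a^K$ on the nodes $\{\eps,1\}^K$, in which a node with $t$ ones has coefficient $(-\eps)^t(1-\eps)^{-K}$;
\item[(b)] a rule of weight $T$ and error at most $\eta_0$, with $d+1$ nodes of the form $(t,\ldots,t)$ and coefficients of alternating sign;
\item[(c)] a rule of weight at most $a^K+T(7\mu/s)^s$ and error at most $(7\mu/s)^s\eta_0$, with at most $(d+1)2^s\binom Ks$ distinct nodes.
\end{itemize}
\end{lemma}

\section{How Much Does Nonidentifiability Cost?}
\subsection{The Answer}
We begin with populations large enough for nonidentifiability to be the main source of error. The gap does not depend on $N_0$, so the bounds on it hold unconditionally.

\begin{theorem}
\label{thm:large}
If $2J>K$ and $N_0\geq e^{6K}$, then
\[
\frac1{\cosh(Kg)}\leq\Delta(\QQ_J)\leq r(\QQ_J,N_0)\leq r(\BB_J,N_0)\leq\exp\Big[-Kg+2\big\{Kg\,(10+\log J)\log(1/\eps)\big\}^{1/2}\Big].
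\]
The first inequality is an equality when $2J=K+1$.
\end{theorem}
\begin{proof}
With $d=K$ and $b=1$, the rule in Lemma \ref{lem:rules}(b) is exact, has weight $\cosh(Kg)$, and has at most $\lceil(K+1)/2\rceil\leq J$ nodes of each sign. Lemma \ref{lem:twopoint} gives the first two inequalities, and the third holds because $\QQ_J\subset\BB_J$. The case of equality is proved in Appendix 3.

For $N\geq e^{6K}$ we have $(2e)^KN^{-1/2}\leq e^{-K}\leq e^{-Kg}$. Theorem \ref{thm:moment} thus gives
\[
E|\hat N/N-1|^p\leq(e^7J+1)\exp[-pKg\{1-p\log(1/\eps)\}]\quad(Q\in\BB_J).
\]
Since $20(e^7J+1)\leq e^{10}J$, Markov's inequality yields
\begin{equation}
\label{eq:markov}
\log r(\BB_J,N_0)\leq-Kg+pKg\log(1/\eps)+(10+\log J)/p\quad(0<p<1).
\end{equation}
Take $p^2=(10+\log J)/\{Kg\log(1/\eps)\}$. If this is not less than $1$, the asserted bound exceeds $1$ and holds trivially.
\end{proof}

The lower bound is produced by two $M_h$ models. So as long as the square root term is negligible, letting every class have its own probability for every source costs nothing in the exponent. The next theorem shows when this ceases to be true.

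\begin{theorem}
\label{thm:threshold}
(a) Every family on $[\eps,1]^K$ has gap at most $a^{-K}$. The family $\QQ_J$ attains this value if $J\geq2^{K-1}$, and
\[
\Delta(\QQ_J)\geq\big(a^K+e^{-K\sqrt\eps}\big)^{-1}\quad\text{if}\quad J\geq6(K+1)^2e^{16K\sqrt\eps}.
\]
(b) Let $K\to\infty$ with $2J>K$ and $K\sqrt\eps/\log K\to\infty$. The relation $\log\Delta(\QQ_J)\sim-Kg$ holds if $\log J=o\{K\sqrt\eps/\log(1/\eps)\}$, and only if $\log J=o(K\sqrt\eps)$. In particular, for fixed $\eps$,
\[
\Delta(\QQ_J)^{1/K}\to\frac{1-\sqrt\eps}{1+\sqrt\eps}\quad\text{iff}\quad\log J=o(K).
\]
The statements in (b) also hold for $r(\QQ_J,N_0)$ when $N_0\geq e^{6K}$.
\end{theorem}
\begin{proof}
(a) The polynomial $P_0=\prod_k\{1-2\lambda_k/(1+\eps)\}$ equals $1$ at the origin and satisfies $|P_0|\leq a^{-K}$ on $[\eps,1]^K$. By \eqref{eq:poly}, $|1-A|\leq(1+A)a^{-K}$. The rule in Lemma \ref{lem:rules}(a) has $2^{K-1}$ nodes of each sign, which gives equality for $J\geq2^{K-1}$.

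It remains to find an exact rule with weight at most $a^K+e^{-K\sqrt\eps}$ and at most $6(K+1)^2e^{16K\sqrt\eps}$ distinct nodes. Let $u=\eps^{-1/2}$ and $s=\lceil8K\sqrt\eps/\log u\rceil$. If $s>K$, then $u\log u<8$, so $u<5$ and $2^K\leq e^{5K\sqrt\eps}$, and the rule in Lemma \ref{lem:rules}(a) suffices. Otherwise use Lemma \ref{lem:rules}(c) with $d=K$ and $b=1$. Since $7\mu/s\leq(\log u)/u\leq u^{-1/2}$,
\[
T(7\mu/s)^s\leq e^{2.2K\sqrt\eps}e^{-4K\sqrt\eps}\leq e^{-K\sqrt\eps}.
\]
Since $2eK/s\leq\min(6K,u^2)$, we also have $2^s\binom Ks\leq(2eK/s)^s\leq6Ku^{2(s-1)}\leq6Ke^{16K\sqrt\eps}$.

(b) Sufficiency follows from Theorem \ref{thm:large}. For necessity, suppose that $\log J\geq17\delta K\sqrt\eps$ along a subsequence, for some $\delta\in(0,1)$. Apply the rule just constructed to the first $K_1=\lfloor\delta K\rfloor$ sources, and the exact rule from the proof of Theorem \ref{thm:large} to the others. The product of the two rules is exact. It has at most $6(K+1)^3e^{16\delta K\sqrt\eps}$ distinct nodes, which is eventually at most $J$, and weight at most $2a^{K_1}e^{(K-K_1)g}$. As $\log a=\log\cosh g\leq g/2$, Lemma \ref{lem:twopoint} gives
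\[
\log r(\QQ_J,N_0)\geq\log\Delta(\QQ_J)\geq-Kg+K_1g/2-\log2=-\{1-\delta/2+o(1)\}Kg.\qedhere
\]
\end{proof}

We now remove the requirement that the population be exponentially large in $K$. The effect of sampling variability is that only about $\log N_0$ sources can be used separately. Define
\[
L=\min(K,\log N_0),\qquad\kappa=(\mu L)^{1/2},\qquad s_*=\kappa/\log(L/\mu).
\]

\begin{theorem}
\label{thm:finite}
There are absolute constants $c,C>0$ such that the following hold whenever $\mu\leq cL$ and $s_*\geq C$.
\begin{itemize}
\item[(a)] If $2J>\min(K,5\log N_0)$ and $J\leq e^{cs_*}$, then
\[
e^{-C\kappa}\leq r(\QQ_J,N_0)\leq r(\BB_J,N_0)\leq e^{-c\kappa}.
\]
The upper bound is attained by an estimator that does not depend on $J$.
\item[(b)] If $J\geq K^{Cs_*}$, then $|a^Kr(\QQ_J,N_0)-1|\leq2e^{-\kappa}$. The same holds for the family of all distributions on $[\eps,1]^K$.
\end{itemize}
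\end{theorem}
\begin{proof}
We take $c=10^{-4}$ and $C=500$, with no attempt at optimization. Then $500\leq s_*\leq\kappa\leq L/100$, $\mu\leq\kappa/100$ and $1/N_0\leq e^{-100\kappa}$.

We first prove the upper bound in (a). Let $K'=\lfloor L/6\rfloor\geq L/7$. Form $K'$ disjoint groups of $G=\lfloor K/K'\rfloor\geq3K/L$ sources, discard any sources left over, and replace each group by its union. The result is an $M_{th}$ model with $K'$ sources. A group has sampling probability $1-\prod(1-\lambda_k)$, which is at least $1-e^{-3\mu/L}\geq\eps'$, where $\eps'=\mu/L$. On a cube of side $K^{-2}$ this probability varies by at most $GK^{-2}\leq(K')^{-2}$. Hence a member of $\BB_J$ becomes a member of the family $\BB_J$ defined by $K'$ and $\eps'$. We have $N_0\geq e^{6K'}$ and $K'g(\eps')\geq2\kappa/7$. Applying \eqref{eq:markov} to the merged sources with $p=1/\{2\log(L/\mu)\}$ gives
\[
\log r(\BB_J,N_0)\leq-\kappa/7+2(10+\log J)\kappa/s_*\leq-\kappa/14.
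\]

For the upper bound in (b), use \eqref{eq:estimator} with every $\theta_k$ fixed at $(1+\eps)/2$. Then $1-\hat N/N$ is the average of the $P_0(\bx_i)$. These lie in $[-1,1]$, and their mean is at most $a^{-K}$ in absolute value for every $Q$ on $[\eps,1]^K$. By Chebyshev's inequality the margin is at most $a^{-K}+(20/N_0)^{1/2}$. Finally, $a^K\leq e^{3\mu}\leq e^\kappa$, so $a^K(20/N_0)^{1/2}\leq e^{-\kappa}$.

For the lower bounds, let $D=\lceil4\log N_0\rceil$. In Lemma \ref{lem:rules} take $(d,b)=(K,1)$ if $K\leq D$, and $(d,b)=(D,D/(15K))$ otherwise. In both cases $d\leq\min(K,5\log N_0)\leq5L$ and $\eps/b\leq\min(1/6,15\mu/d)$. Therefore
\[
T\leq\exp\{2.2(15\mu d)^{1/2}\}\leq e^{20\kappa},\qquad\eta_0\leq(2e/15)^{D+1}\leq N_0^{-4}.
\]
Under the hypothesis of (a) we have $2J>d$, so both parts of the rule in Lemma \ref{lem:rules}(b) lie in $\QQ_J$. Its weight satisfies $T\geq\cosh(2\kappa)\geq2$, because $d\geq L$ and $\eps/b\geq\mu/d$. Lemma \ref{lem:twopoint} gives $r(\QQ_J,N_0)\geq e^{-20\kappa}-1/N_0\geq e^{-21\kappa}$.

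For (b), let $u=(L/\mu)^{1/2}$ and $s=\lceil84s_*\rceil=\lceil42\kappa/\log u\rceil$, so that $s\leq85\kappa\leq K$. Since $\mu=\kappa/u$, we have $7\mu/s\leq u^{-1/2}$ and $(7\mu/s)^s\leq e^{-21\kappa}$. Take the rule in Lemma \ref{lem:rules}(c) and raise its weight to $M=a^K+e^{-\kappa}$. It has at most $(2K)^{s+1}\leq K^{170s_*}\leq J$ distinct nodes. Its error is at most $N_0^{-4}\leq(M-1)/(40N_0^2)$. Lemma \ref{lem:twopoint} gives $a^Kr(\QQ_J,N_0)\geq a^K/M-a^K/N_0\geq1-2e^{-\kappa}$.
\end{proof}

The lower bounds in Theorems \ref{thm:large} and \ref{thm:finite}(a) use only $M_h$ models, which belong to every $\TT_q$. By Section \ref{sec:examples}, the same rates therefore hold for latent trait models. Specifically, $\log r(\TT_q,N_0)\sim-Kg$ when $N_0\geq e^{6K}$ and $q\log K=o\{K\sqrt\eps/\log(1/\eps)\}$. In the setting of Theorem \ref{thm:finite}, $e^{-C\kappa}\leq r(\TT_q,N_0)\leq e^{-c\kappa}$ whenever $5q\log K\leq cs_*$.

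\subsection{The Implications for the Use of Nonidentifiable Families}
Identifiability and accuracy can come apart in either direction. Suppose that $\eps=K^{-3/2}$, so that the family includes populations of which only a fraction of order $K^{-1/2}$ is observed. The choice $J=K$ suggested by \cite{MV2016} is never identifiable. Nevertheless its margin in large populations is $\exp[-\{2+o(1)\}K^{1/4}]$, while the margin of the unrestricted $M_{th}$ model tends to $1$. Conversely, when $5\log N_0<2J\leq K$ the family is identifiable, yet within the range of Theorem \ref{thm:finite}(a) the logarithm of its margin is of the same order as for a family with $e^{cs_*}$ classes.

With few sources the cost can be severe. Table \ref{tab:gap} gives exact values from Theorems \ref{thm:large} and \ref{thm:threshold}. With three sources and four or more classes, two populations with the same expected counts can differ in size by a factor of $3.4$, even if every source records every individual with probability at least $0.1$. This supports the warning of \cite{AG2020} about three-source analyses. With nine sources and five classes the family is still nonidentifiable, but the factor is about $1.01$.

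\begin{table}[ht]
\centering
\caption{The gap $\Delta(\QQ_J)$ when $\eps=0.1$}
\label{tab:gap}
\begin{tabular}{lccc}
 & $2J\leq K$ & $2J=K+1$ & $J\geq2^{K-1}$\\
$K=3$ & 0 & 0.275 & 0.548\\
$K=9$ & 0 & 0.0055 & 0.164
\end{tabular}
\end{table}

The faster rate is out of reach of two familiar kinds of estimator. The first kind includes those of \cite{Burnham1978}, \cite{Chao1987} and \cite{Wu2019}.

\begin{proposition}
For every $N_0$, no estimator of either of the following kinds achieves a margin below $a^{-K}$ on $\QQ_J$: (a) a function of the frequencies $f_t=\sum_{|\bh|=t}n_{\bh}$, $1\leq t\leq K$, when $2J>K$; (b) a fixed linear combination of the counts, when $J\geq1$.
\end{proposition}
\begin{proof}
(a) In the rule of Lemma \ref{lem:rules}(a), move each node with $t$ ones to the node whose first $t$ coordinates are ones. This leaves $K+1$ nodes with alternating signs and weight $a^K$. The new rule is still exact for symmetric polynomials, such as $\sum_{|\bh|=t}\phi_{\bh}$. The proof of Lemma \ref{lem:twopoint} now applies with the frequencies in place of the counts.

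(b) As $N\to\infty$ in a one-class model, $1-\hat N/N$ converges to $P(\bl)$ for a multi-affine $P$ with $P(0)=1$. By Lemma \ref{lem:rules}(a), $|P|\geq a^{-K}$ at some point of $\{\eps,1\}^K$.
\end{proof}

In particular, averaging \eqref{eq:estimator} over the $\theta_k$ would destroy its accuracy. A nonrandomized version is obtained by taking the median over the $\theta_k$ instead, which at most doubles the probability of exceeding any given margin. Theorem \ref{thm:moment} also covers infinitely many classes provided that $\sum_j\nu_j^p$ is finite, as it is almost surely for Dirichlet process weights. It further allows each class to be nearly invisible to some unknown set of sources.

Three limitations should be kept in view. First, the lower bound $\eps$ is an assumption that the data cannot verify, and some such assumption is needed: for fixed $K<2J$, Theorem \ref{thm:large} shows that the gap tends to $1$ as $\eps\to0$. Second, our bounds for the estimator are informative only for far more sources and individuals than current applications have. They establish rates, and they say nothing about the posterior of \cite{MV2016}. Third, when $\eps\to0$ we have not determined the gap for $\log J$ between the orders $K\sqrt\eps/\log(1/\eps)$ and $K\sqrt\eps$, nor the finite-population margin for $\log J$ between the orders $s_*$ and $s_*\log K$.

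\appendix
\section*{Appendix 1}
Here we prove Lemma \ref{lem:equal}. Let $\sigma$ be the probability distribution on $(-1,1)$ with density proportional to $(1-y^2)^{-(1+p)/2}$, and let $V(z)=\int|z-y|^p\,d\sigma(y)$. Change variables by $\theta=(1-\eps)(a-y)/2$ and $\lambda=(1-\eps)(a-z)/2$. The ranges $\lambda\in[\eps,1]$ and $\lambda\in[0,\eps]$ become $z\in[-1,1]$ and $z\in[1,a]$. The law \eqref{eq:density} becomes $(a-y)^p\,d\sigma(y)/V(a)$, and $1-\lambda/\theta=(z-y)/(a-y)$. Hence
\[
E|1-\lambda/\theta|^p=V(z)/V(a).
\]
The density of $\sigma$ increases with $|y|$, so $|y|$ is stochastically larger than a uniform variable on $[0,1]$. Consequently
\begin{equation}
\label{eq:order}
\frac1{1+p}\leq V(0)\leq1,\qquad p\int|y|^{p-1}\,d\sigma(y)\leq1.
\end{equation}

By Fubini's theorem $V$ is absolutely continuous on bounded intervals, with derivative $V'(z)=p\int\mathrm{sgn}(z-y)|z-y|^{p-1}\,d\sigma(y)$. For $|z|<1$ substitute $y=(z+v)/(1+zv)$, with $v\in(-1,1)$. Then
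\[
y-z=\frac{v(1-z^2)}{1+zv},\qquad1-y^2=\frac{(1-z^2)(1-v^2)}{(1+zv)^2},\qquad dy=\frac{1-z^2}{(1+zv)^2}\,dv.
\]
The powers of $1+zv$ cancel, leaving
\begin{equation}
\label{eq:mobius}
|z-y|^{p-1}\,d\sigma(y)=(1-z^2)^{(p-1)/2}|v|^{p-1}\,d\sigma(v).
\end{equation}
Since $y-z$ has the sign of $v$, symmetry gives $V'(z)=0$. Thus $V=V(0)$ on $[-1,1]$. For $z>1$, the substitution $y=(1+zv)/(z+v)$ similarly gives $(z-y)^{p-1}\,d\sigma(y)=(z^2-1)^{(p-1)/2}\,d\sigma(v)$, so that $V'(z)=p(z^2-1)^{(p-1)/2}>0$. This proves (a) with $\gamma=V(0)/V(a)$.

Putting $z=\cosh t$ and using $V(0)\leq1$, we find
\[
\frac1\gamma\geq1+p\int_0^g(\sinh t)^p\,dt\geq1+\frac{p\,g^{1+p}}{1+p}\geq1+pg(g/e)^p.
\]
Now $\log(1+t)\geq t-t^2/2$ for $t\geq0$, $1-p\log(e/g)\leq(g/e)^p\leq1$, and $g<1$. It follows that
\[
-\log\gamma\geq pg[1-p\{\log(e/g)+1/2\}].
\]
As $g\geq2\sqrt\eps$ and $\eps\leq1/6$, we have $\log(e/g)+1/2\leq3/2-\log2+\frac12\log(1/\eps)\leq\log(1/\eps)$. This gives the stated bound on $\gamma$.

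For (b), let $I$ correspond to $[z_1,z_2]$, so that $z_2-z_1\leq2.4K^{-2}$. Put $\tau=\arccos z_1-\arccos z_2$. Then $z_2-z_1\geq2\sin^2(\tau/2)\geq2\tau^2/\pi^2$, whence $\tau\leq3.5/K$. For every $y$,
\[
\sup_{z_1\leq z\leq z_2}|z-y|^p\leq|z_1-y|^p+p\int_{z_1}^{z_2}|z-y|^{p-1}\,dz.
\]
By \eqref{eq:order} and \eqref{eq:mobius}, the integral of the right side with respect to $\sigma$ is at most
\[
V(0)+\int_{z_1}^{z_2}(1-z^2)^{-1/2}\,dz=V(0)+\tau\leq(1+2\tau)V(0).
\]
Dividing by $V(a)$ proves (b).

For (c), the inequality $(1-\eps)(a-y)\geq1-y$ gives $(1-\eps)^pV(a)\geq V(1)=V(0)$. Therefore $E(\theta^{-p})=2^p/\{(1-\eps)^pV(a)\}\leq2^p(1+p)\leq(2e)^p$.

\section*{Appendix 2}
Here we prove Lemma \ref{lem:rules}. An affine function of one variable satisfies $P(0)=\{P(\eps)-\eps P(1)\}/(1-\eps)$. Applying this in each coordinate gives (a).

Let $P$ be multi-affine with $|P|\leq1$ on $[0,1]^K$. For a set $S$ of sources, let $\partial_SP$ be the mixed derivative in the coordinates in $S$. It is a signed sum of $2^{|S|}$ values of $P$, obtained by setting those coordinates to $0$ or $1$, so $|\partial_SP|\leq2^{|S|}$ on $[0,1]^K$. The polynomial $f(t)=P(t,\ldots,t)$ has degree at most $K$, and
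\begin{equation}
\label{eq:deriv}
f^{(j)}(t)=j!\sum_{|S|=j}\partial_SP(t,\ldots,t),\qquad|f^{(j)}(t)|\leq(2K)^j\quad(0\leq t\leq1).
\end{equation}

Let $U(t)$ be the Chebyshev polynomial of degree $d$ evaluated at $(b+\eps-2t)/(b-\eps)$. Let $\eps=t_0<\cdots<t_d=b$ be the points at which $U(t_i)=(-1)^i$, and let $\ell_0,\ldots,\ell_d$ be their Lagrange polynomials. For $t<\eps$ the sign of $\ell_i(t)$ is $(-1)^i$. Hence, for $0\leq t\leq\eps$,
\begin{equation}
\label{eq:lagrange}
\sum_i|\ell_i(t)|=U(t)\leq U(0)=T,\qquad\Big|f^{(j)}(t)-\sum_i\ell_i(t)f^{(j)}(t_i)\Big|\leq(2K)^j\eta_0.
\end{equation}
The second bound follows from \eqref{eq:deriv} and the remainder formula for polynomial interpolation. Taking $t=0$ and $j=0$ gives (b), with coefficients $\ell_i(0)$.

For (c), start from Taylor's formula
\[
f(0)=\sum_{j<s}\frac{(-\eps)^j}{j!}f^{(j)}(\eps)+\frac{(-1)^s}{(s-1)!}\int_0^\eps t^{s-1}f^{(s)}(t)\,dt,
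\]
and replace $f^{(s)}(t)$ by $\sum_i\ell_i(t)f^{(s)}(t_i)$. By \eqref{eq:lagrange}, this changes the right side by at most $(2K\eps)^s\eta_0/s!\leq(7\mu/s)^s\eta_0$, and does not change it when $P$ is constant. Expand the derivatives by \eqref{eq:deriv}. Each $\partial_SP(t_i,\ldots,t_i)$ equals $(1-\eps)^{-|S|}$ times a signed sum of $2^{|S|}$ values of $P$, now obtained by setting the coordinates in $S$ to $\eps$ or $1$. The result is a rule, and its weight is at most
\[
\sum_{j<s}\binom Kj\Big(\frac{2\eps}{1-\eps}\Big)^j+T\binom Ks\Big(\frac{2\eps}{1-\eps}\Big)^s\leq a^K+T\Big(\frac{7\mu}s\Big)^s.
\]
The integral term uses at most $(d+1)2^s\binom Ks$ nodes. Because $t_0=\eps$, these include all the nodes used by the other terms.

\section*{Appendix 3}
Here we show that $\Delta(\QQ_J)\leq1/\cosh(Kg)$ when $2J=K+1$. Let $Q,R\in\QQ_J$ satisfy \eqref{eq:equiv} with $A\neq1$. By \eqref{eq:poly}, $(Q-AR)/(1-A)$ is an exact rule with nodes $\bl_0,\ldots,\bl_K$ and weight $M=(1+A)/|1-A|$. We must show that $M\geq\cosh(Kg)$.

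Put $y_{ik}=1/\lambda_{ik}$. Fix $i$ and a bijection $j\mapsto k(j)$ from the other nodes to the sources. Applying the rule to $\prod_{j\neq i}(1-\lambda_{k(j)}/\lambda_{j,k(j)})$ gives
\begin{equation}
\label{eq:coef}
w_i\prod_{j\neq i}(y_{i,k(j)}-y_{j,k(j)})=\prod_{k=1}^Ky_{ik}.
\end{equation}
The right side is nonzero and does not depend on the bijection. Thus $y_{ik}\neq y_{jk}$ whenever $i\neq j$. Exchanging two values of the bijection, with $i=0$, shows that every $2\times2$ minor of the matrix $(y_{jk}-y_{0k})$ vanishes. We can therefore write $y_{ik}=\beta_k(t_i-a_k)$, where $\beta_k\neq0$ and the $t_i$ are distinct, with minimum $-1$ and maximum $1$. Since $1\leq y_{ik}\leq1/\eps$, we have $|a_k|>1$ and $(|a_k|+1)/(|a_k|-1)\leq1/\eps$, that is, $|a_k|\geq a$. Equation \eqref{eq:coef} becomes
\[
w_i=\prod_{k=1}^K(t_i-a_k)\Big/\prod_{j\neq i}(t_i-t_j).
\]

Write $a_k=(b_k+1/b_k)/2$ with $|b_k|\geq e^g$, and let $B=\prod_k|b_k|$. For $\zeta$ on the unit circle with real part $t$, we have $|\zeta-b_k|^2=2|b_k||t-a_k|$. Consider the classical weighted Chebyshev polynomial
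\[
W(t)=\mathrm{Re}\Big\{\zeta^{-K}\prod_{k=1}^K\frac{(\zeta-b_k)^2}{2|b_k|}\Big\}.
\]
It has degree $K$ in $t$ and leading coefficient $(B+1/B)/2$, and $|W(t)|\leq\prod_k|t-a_k|$ on $[-1,1]$. Expressing the leading coefficient as a divided difference, we conclude that
\[
\cosh(Kg)\leq\frac{B+1/B}2=\sum_{i=0}^K\frac{W(t_i)}{\prod_{j\neq i}(t_i-t_j)}\leq\sum_{i=0}^K|w_i|=M.
\]

\end{document}
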